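# The Capacity of Sparse Cluster Trellises

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster trellis with $2^n$ vertices represents a distribution over all $B_n$ clusterings of $n$ elements, where $B_n$ is the Bell number. To handle larger datasets, Greenberg et al. [5] proposed sparse trellises that are closed under recursive complement. We ask how many clusterings such a trellis can represent when the number of vertices is limited to $m$ and the dataset is arbitrary. We determine the answer asymptotically for all $m$, and it is a staircase. With $n=\lfloor\log_2m\rfloor$, the maximum is $(1+o(1))B_n$ if $m<\frac32 2^n$ and $(2+o(1))B_n$ otherwise. When $m=2^n$ and $n$ is large, the maximum is exactly $B_n$, and the only way to attain it is to merge the data into $n$ groups and use the full trellis on the groups. These results follow from a structure theorem: near capacity, almost all represented clusterings lie in a bounded number of full subtrellises. We also find the sharp exponent for the number of clusterings with any fixed number of clusters, and correct the stated running time of sparse-trellis inference.

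## 1 Introduction

Dynamic programming tables are useful in probabilistic inference because a small table can describe a large set of outcomes. The trellis of a hidden Markov model, for example, has size linear in the sequence length and contains exponentially many paths. When a table is pruned to save memory, it is natural to ask how many outcomes can survive.

For clustering, the corresponding table is the cluster trellis of Greenberg et al. [5], which has a vertex for each subset of the data. Their method for larger datasets keeps only some of the vertices. So that their recursion never refers to a missing vertex, they require the retained sets to be *closed under recursive complement*: whenever one retained set contains another, their difference is retained too.

There is a trivial way to meet this requirement with $2^n$ vertices. Merge the data into $n$ groups, and keep every union of groups. This represents $B_n$ clusterings and expresses no uncertainty within a group. Many other closed families exist, such as the sets whose size is divisible by a given integer. Can any of them represent more?

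We show that, for large $n$, none can. More generally, let $\operatorname{cap}(m)$ be the largest number of clusterings represented by a closed trellis with at most $m$ vertices. Then

$$
\operatorname{cap}(m)=\begin{cases}(1+o(1))\,B_n, & 2^n\le m<\tfrac32 2^n,\\[2pt] (2+o(1))\,B_n, & \tfrac32 2^n\le m<2^{n+1}.\end{cases}
$$

Asymptotically, increasing a budget of $2^n$ vertices by 49% gains nothing, and increasing it by 50% doubles the capacity. The next gain comes at 100%, where the capacity jumps by a factor of order $n/\log n$.

The proof begins by replacing clusterings with colorings. An entropy inequality of Bristiel and Caputo [2] controls how much information is lost when colors are merged. If a trellis has close to the maximum number of colorings, this yields a distribution on vertices that is almost closed under symmetric difference and intersection. We round that distribution to a full subtrellis, and then bound the number of large full subtrellises.

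Earlier work of Kane and Tao [10] and Ivanisvili [9] bounds the number of clusterings with $q$ clusters in an arbitrary family of $m$ sets, with a sharp exponent asymptotic to $q$. For closed families we find that the sharp exponent is $\log_2q$ when $q$ is even and slightly larger when $q$ is odd. The full trellis is therefore suboptimal for every fixed odd $q\ge3$, although it is optimal for the total. Proofs that are not given in the text appear in the Appendix.

## 2 Capacity of a Trellis

Throughout, $\mathcal D$ is a finite nonempty dataset. A *clustering* is a partition of $\mathcal D$ into nonempty sets, called clusters. Logarithms and entropies are in base 2, and $h$ is the binary entropy function.

**Definition 1.** *(Closed Trellis) A **closed trellis** is a family $\mathcal T\subseteq2^{\mathcal D}$ such that $\mathcal D\in\mathcal T$, and $A'\setminus A\in\mathcal T$ whenever $A,A'\in\mathcal T$ and $A\subseteq A'$. Its members are called vertices.*

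The edges of a trellis are determined by inclusion, so we omit them. We count the empty set as a vertex, which adds one to the count in [5]. We also require the root $\mathcal D$, where the recursion starts. Without the root, every antichain would be vacuously closed, and deciding whether any clustering is represented would include exact cover by 3-sets.

**Definition 2.** *(Capacity) A trellis **represents** a clustering if all of its clusters are vertices. Let $\mathbb C(\mathcal T)$ be the set of represented clusterings. The **capacity** $\operatorname{cap}(m)$ is the maximum of $|\mathbb C(\mathcal T)|$ over all datasets and all closed trellises with $|\mathcal T|\le m$.*

We regard $2^{\mathcal D}$ as an algebra over $\mathbb F_2$, writing $A+A'$ for symmetric difference and $AA'$ for intersection. A *subalgebra* is a subspace that contains $\mathcal D$ and is closed under products. Equivalently, it consists of all unions of the clusters of some clustering. Those clusters are its *atoms*, and their number is its *rank*.

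**Definition 3.** *(Full Subtrellis) A **full subtrellis** of $\mathcal T$ is a subalgebra contained in $\mathcal T$.*

A full subtrellis of rank $k$ has $2^k$ vertices and represents $B_k$ clusterings. We use the standard estimates $B_n=n^{n-o(n)}$ and $B_{n-1}/B_n\sim(\ln n)/n$ [12].

**Fact 1.** *Let $\mathcal T$ be a closed trellis.*

*(a) $\mathcal T$ is closed under complements and disjoint unions. In particular, every represented clustering generates a full subtrellis.*

*(b) If more than half of the members of a subalgebra $V$ lie in $\mathcal T$, then $V\subseteq\mathcal T$.*

*Proof.* Complements are differences with $\mathcal D$. If $A$ and $A'$ are disjoint, their union is the complement of $(\mathcal D\setminus A)\setminus A'$. This proves (a).

For (b), let $a$ be an atom of $V$, and divide $V$ into the pairs $\{A,A\cup a\}$ with $A\cap a=\emptyset$. Some pair lies in $\mathcal T$, so $a\in\mathcal T$. Now apply (a). $\square$

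## 3 The Colored Trellis

It is easier to count clusterings whose clusters carry labels.

**Definition 4.** *(Coloring) A **$q$-coloring** of $\mathcal T$ is a map $x:\mathcal D\to[q]$ whose color classes, possibly empty, are all vertices. A random coloring is **symmetric** if its law is invariant under permutations of the colors.*

For $\mathbb S\subseteq\mathbb C(\mathcal T)$, let $\chi_q(\mathbb S)$ count the $q$-colorings whose nonempty classes form a clustering in $\mathbb S$. Write $\chi_q=\chi_q(\mathbb C(\mathcal T))$. A clustering with $k$ clusters contributes $(q)_k=q(q-1)\cdots(q-k+1)$ colorings, and $\sum_q(q)_k/q!=e$. Hence

$$
|\mathbb S|=\frac1e\sum_{q\ge1}\frac{\chi_q(\mathbb S)}{q!}. \tag{1}
$$

For a full trellis of rank $n$ we have $\chi_q=q^n$, and (1) is Dobiński's formula for $B_n$, derived as in Rota [14].

### 3.1 Merging Colors

We use the following result of Bristiel and Caputo [2, Theorem 1.1, with blocks of one size]. Let $p$ be a distribution on $[q]$, and let $p_S$ be $p$ conditioned on $S$. For $2\le\ell\le q$,

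$$
\sum_{|S|=\ell}p(S)\bigl(\log\ell-H(p_S)\bigr)\ \ge\ \binom{q-1}{\ell-1}\frac{\log\ell}{\log q}\bigl(\log q-H(p)\bigr).
$$

Since $\sum_{|S|=\ell}p(S)=\binom{q-1}{\ell-1}$, this says that a uniformly random $\ell$-set $S$ satisfies

$$
\mathbb E\bigl[p(S)H(p_S)\bigr]\le\frac{\ell\log\ell}{q\log q}\,H(p). \tag{2}
$$

Inequality (2) also holds trivially for $\ell=1$. For a function $\phi$ on $[q]$, let $H(\phi)$ denote the entropy of its value at a uniformly random color.

**Fact 2.** *If $q\ge2$ and $X$ is a symmetric random $q$-coloring, then $H(\phi\circ X)\ge\dfrac{H(\phi)}{\log q}H(X)$.*

*Proof.* Put $\eta=H(\phi)/\log q$, and let $\ell_1,\ell_2,\dots$ be the sizes of the nonempty fibers of $\phi$. Let $\sigma$ be an independent uniform permutation of $[q]$. For any random color $y$, applying (2) to each fiber of $\phi\sigma$ gives

$$
H(y\mid\phi\sigma y,\sigma)\le\sum_i\frac{\ell_i\log\ell_i}{q\log q}H(y)=(1-\eta)H(y).
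$$

Thus $H(\phi\sigma y\mid\sigma)\ge\eta H(y)$. Order the dataset, and let $X_i$ be the color of its $i$th element. By symmetry, the chain rule, and the preceding inequality applied conditionally on $X_{<i}$,

$$
H(\phi X)=H(\phi\sigma X\mid\sigma)\ge\sum_iH(\phi\sigma X_i\mid X_{<i},\sigma)\ge\eta\sum_iH(X_i\mid X_{<i})=\eta H(X).\qquad\square
$$

### 3.2 Counting Clusterings of a Fixed Size

For $q\ge2$, define

$$
\gamma_q=\frac{\log q}{h(\lfloor q/2\rfloor/q)}.
$$

This equals $\log q$ for even $q$ and exceeds it for odd $q$.

**Theorem 1.** *A closed trellis with $m$ vertices satisfies $\chi_q\le m^{\gamma_q}$, and so represents at most $m^{\gamma_q}/q!$ clusterings with $q$ clusters. For every $q\ge2$, the exponent is best possible.*

*Proof.* Let $X$ be a uniform $q$-coloring, and let $\phi$ be the indicator of a set of $\lfloor q/2\rfloor$ colors. By Fact 1(a), $\phi\circ X$ is the indicator of a vertex, so its entropy is at most $\log m$. Fact 2 gives $\log\chi_q\le\gamma_q\log m$.

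For sharpness, let $\mathcal T_{q,s}$ consist of the subsets of $[qs]$ whose size is divisible by $s$. It is closed. As $s\to\infty$, it has $m=2^{qs\,h(\lfloor q/2\rfloor/q)+o(s)}$ vertices, and the number of its clusterings with $q$ clusters is

$$
\frac{(qs)!}{q!\,(s!)^q}=q^{qs-o(s)}=m^{\gamma_q-o(1)}.\qquad\square
$$

The even values of $q$ already determine the capacity at powers of two up to a small constant.

**Fact 3.** *For every $n\ge1$, $B_n\le\operatorname{cap}(2^n)\le\coth(1)\,B_n<1.32\,B_n$.*

*Proof.* The full trellis gives the lower bound. The sum of $(q)_k/q!$ over even $q$ is $\cosh1$ or $\sinh1$, according to the parity of $k$. Apply this to a closed trellis with $|\mathcal T|\le2^n$ and to the full trellis of rank $n$. By Theorem 1,

$$
\sinh(1)\,|\mathbb C(\mathcal T)|\le\sum_{q\text{ even}}\frac{\chi_q}{q!}\le\sum_{q\text{ even}}\frac{q^n}{q!}\le\cosh(1)\,B_n.\qquad\square
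$$

### 3.3 Computing the Partition Function

Given cluster energies $\mathcal E$, Algorithm 1 of [5] starts at $A=\mathcal D$, chooses a pivot $x_A\in A$, and evaluates the memoized recursion

$$
Z(A)=\sum_{C\in\mathcal T:\ x_A\in C\subseteq A}\mathcal E(C)\,Z(A\setminus C).
$$

Fact 5 of [5] states a running time of $O(m^{\log3})$ on closed trellises, where $\log3=1.584\ldots$. That exponent is too small.

**Fact 4.** *On a closed trellis with $m$ vertices, the recursion evaluates at most $m^{\gamma_3}$ terms, where $\gamma_3=1.725\ldots$. On $\mathcal T_{3,s}$ it evaluates $m^{\gamma_3-o(1)}$ terms, for every choice of pivots.*

*Proof.* Distinct terms give distinct 3-colorings $(C,A\setminus C,\mathcal D\setminus A)$. Conversely, label any represented clustering with three clusters so that $x_{\mathcal D}\in C_1$ and $x_{C_2\cup C_3}\in C_2$. The term with $A=C_2\cup C_3$ and $C=C_2$ is evaluated, and it determines the clustering. Both claims follow from Theorem 1 and its proof. $\square$

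The upper bound here is the theorem of Kane and Tao [10]. The family $\mathcal T_{3,s}$ is their extremal example with $\emptyset$ and $\mathcal D$ added, and the correction rests on observing that it is closed.

## 4 The Structure of a Closed Trellis

Fact 3 leaves a gap of order $n/\log n$ between consecutive powers of two, and it does not identify the best trellises. To resolve both issues, we show that a trellis near capacity owes almost all of its clusterings to a few full subtrellises.

### 4.1 Finding a Full Subtrellis

We first need a way to recognize a subalgebra from approximate symmetries. Let $\|\cdot\|$ denote total variation distance, and let $u_V$ be the uniform distribution on $V$. For a distribution $\mu$ on $2^{\mathcal D}$ and a set $E\subseteq\mathcal D$, let $\mu^E$ be the translate of $\mu$ by $E$, and put $\tau(E)=\|\mu-\mu^E\|$.

**Fact 5.** *Let $A,A'$ be independent samples from $\mu$. Suppose that*

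$$
\tau(\mathcal D)=0,\qquad\mathbb E\,\tau(A)\le0.02,\qquad\mathbb E\,\tau(AA')\le0.02.
$$

*Then there is a subalgebra $V$ with $\mu(V)\ge0.97$ and $\|\mu-u_V\|\le0.09$.*

A coloring of high entropy supplies such a distribution. We assign short binary strings to the colors, so that each bit position describes a vertex. After conditioning on suitably many of these vertices, the next three are nearly independent. Relabeling the strings preserves their joint law, and suitable relabelings give the hypotheses of Fact 5. The outcome is the following statement.

**Fact 6.** *For every integer $c\ge1$ there is a constant $r=r(c)$ with the following property. Let $\mathcal T$ be a closed trellis with $|\mathcal T|\le2^n$, where $n>c$, and let $q\ge r\sqrt n$. Let $X$ be a symmetric random $q$-coloring of $\mathcal T$ with $H(X)\ge(n-c)\log q$. Then some coloring in the support of $X$ has all its classes in one full subtrellis of rank at least $n-11c$.*

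Proofs of Facts 5 and 6 are in Appendices A and B.

### 4.2 Covering the Clusterings

Call a full subtrellis *maximal* if no other full subtrellis contains it. The next fact is proved in Appendix C.

**Fact 7.** *In a closed trellis with at most $2^n$ vertices, the number of maximal full subtrellises of rank at least $n-L$ is bounded by a function of $L$ alone.*

**Theorem 2.** *For every integer $c\ge1$ there is a constant $M(c)$ such that the following holds for all $n>c$. Every closed trellis with at most $2^n$ vertices contains a collection of at most $M(c)$ full subtrellises that together represent all but at most $2B_{n-c}$ of its clusterings.*

*Proof.* We may assume that $n$ is large in terms of $c$. For bounded $n$ there are boundedly many clusterings, and each generates a full subtrellis.

Let $\mathbb S$ be the set of clusterings in $\mathbb C(\mathcal T)$ that are not represented by any full subtrellis of rank at least $n-11c$. By Fact 7, boundedly many full subtrellises represent all the others. It remains to bound $|\mathbb S|$.

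If $q\ge r\sqrt n$, then $\chi_q(\mathbb S)\le q^{n-c}$. Otherwise, a uniform choice among the colorings counted by $\chi_q(\mathbb S)$ would contradict Fact 6. For smaller $q$, Theorem 1 gives $\chi_q\le(q+1)^n$, because $\chi_q\le\chi_{q+1}$ and one of $q,q+1$ is even. By (1),

$$
|\mathbb S|\le B_{n-c}+(r\sqrt n+1)^n.
$$

The last term is $n^{n/2+o(n)}$, whereas $B_{n-c}=n^{n-o(n)}$. $\square$

The constant $M(c)$ does not depend on $n$ or on the dataset.

## 5 The Capacity Staircase

Theorem 2 reduces the capacity problem to counting full subtrellises of the largest possible rank.

### 5.1 Overlapping Full Subtrellises

Two distinct full subtrellises of rank $n$ share at most $2^{n-1}$ vertices, so their union has at least $\frac32 2^n$. For $n\ge2$ this is attained by

$$
\mathcal T^\ast=\Bigl\{S\cup R:\ S\in\bigl\{\emptyset,\{1,2\},\{3,4\},\{1,3\},\{2,4\},\{1,2,3,4\}\bigr\},\ R\subseteq\{5,\dots,n+2\}\Bigr\}.
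$$

This family is closed, since every strict inclusion among the six choices of $S$ involves the first or the last. It offers two ways of pairing four elements and imposes no restriction on the rest.

A third pairing would bring the size to $2^{n+1}$. Appendix D shows that there is no cheaper way to fit three full subtrellises.

**Fact 8.** *A closed trellis with three distinct full subtrellises of rank $n$ has at least $2^{n+1}$ vertices.*

### 5.2 Determining the Capacity

**Theorem 3.** *With absolute implied constants, the following hold for $n\ge2$.*

*(a) The capacity satisfies*

$$
\operatorname{cap}(m)=\begin{cases}B_n+O(B_{n-1}), & 2^n\le m<\tfrac32 2^n,\\[2pt] 2B_n+O(B_{n-1}), & \tfrac32 2^n\le m<2^{n+1}.\end{cases}
$$

*(b) A closed trellis with at most $2^n$ vertices either is a subalgebra of rank $n$ or represents only $O(B_{n-1})$ clusterings.*

*(c) For all sufficiently large $n$,*

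$$
\operatorname{cap}(2^n)=B_n\qquad\text{and}\qquad\operatorname{cap}\bigl(\tfrac32 2^n\bigr)=2B_n-B_{n-1}.
$$

*Proof.* Let $|\mathcal T|<2^{n+1}$, so that every full subtrellis has rank at most $n$. Let $\nu$ be the number with rank exactly $n$. Apply Theorem 2 with $n+1$ in place of $n$ and with $c=2$. Each full subtrellis of smaller rank represents at most $B_{n-1}$ clusterings, so

$$
|\mathbb C(\mathcal T)|\le\nu B_n+\bigl(M(2)+2\bigr)B_{n-1}. \tag{3}
$$

Fact 8 gives $\nu\le2$. If $|\mathcal T|<\frac32 2^n$, then $\nu\le1$. If $|\mathcal T|\le2^n$, then $\nu=0$ unless $\mathcal T$ is itself a subalgebra of rank $n$. This proves (b) and the upper bounds in (a). Since $B_{n-1}=o(B_n)$, it also proves the first equality in (c).

Now suppose that $|\mathcal T|\le\frac32 2^n$ and $\nu=2$, as is the case for $\mathcal T^\ast$. Then $\mathcal T=V_1\cup V_2$, where $V_1,V_2$ have rank $n$ and $V_1\cap V_2$ has rank $n-1$. A vector space is never the union of two proper subspaces, so the subalgebra generated by a represented clustering lies in $V_1$ or in $V_2$. Thus $|\mathbb C(\mathcal T)|=2B_n-B_{n-1}$.

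For large $n$, this exceeds the right side of (3) with $\nu\le1$, which proves the second equality in (c). The full trellis and $\mathcal T^\ast$ give the lower bounds in (a). $\square$

As an illustration, give every cluster of an $N$-element dataset energy one, so that the distribution over clusterings is uniform. By part (b), every closed trellis that omits even one cluster retains only an $O(\log N/N)$ fraction of the probability. Merging two elements attains this order.

## 6 Related Work

Greenberg et al. [5] introduced sparse cluster trellises and the closure condition studied here. They also consider trees, which are generally not closed and which can represent exponentially many clusterings [8]. For example, $k$ disjoint pairs and their singletons represent $2^k$ clusterings. In contrast, $\operatorname{cap}(m)=m^{(1+o(1))\log\log m}$.

The closest counting results are those of Kane and Tao [10], motivated by phylogenetic dynamic programs, and Ivanisvili [9]. An arbitrary family of $m$ sets contains at most $m^{c_q}$ ordered partitions of the ground set into $q$ parts, where

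$$
c_q=\Bigl(1-\frac{(q-1)\log(q-1)}{q\log q}\Bigr)^{-1}.
$$

Theorem 1 agrees with this for $q=3$ and gives the sharp improvement for closed families when $q$ is larger.

| $q$ | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|
| Arbitrary families, $c_q$ | 1.726 | 2.465 | 3.216 | 3.977 | 5.519 |
| Closed trellises, $\gamma_q$ | 1.726 | 2 | 2.391 | 2.585 | 3 |
| Full trellises, $\log q$ | 1.585 | 2 | 2.322 | 2.585 | 3 |

Closed trellises are known elsewhere as finite Dynkin systems, or concrete quantum logics, and their clusterings correspond to Boolean subalgebras. Harding et al. [7] study how the poset of Boolean subalgebras determines such a structure. We know of no earlier result on the maximum size of that poset. Alon et al. [1] maximize the number of comparable pairs in a family on a given ground set. Gishboliner, Sudakov and Tomon [4] obtain a conclusion in the spirit of Theorem 2, that a family is nearly atomic, from a different hypothesis: its pairwise intersections add few dimensions to its span.

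Several of our tools are borrowed. Fact 2 is a tensorized form of the inequality of Bristiel and Caputo, whose paper also proves a tensorization theorem [2, Theorem 1.4]. Conditioning until the remaining variables are nearly independent is the method of Montanari [11] and of Raghavendra and Tan [13]. The additive part of Fact 5 follows a familiar argument for recovering a subgroup from near invariance; see Fournier [3] and, for an entropic version, Green, Manners and Tao [6].

## 7 Conclusion

We determined the asymptotic capacity of closed trellises for every vertex budget, and showed that trellises near capacity are essentially unions of a few full trellises on merged data. Capacity concerns the number of represented clusterings, so a closed trellis may still approximate a concentrated distribution well. Representing many more clusterings at the same size requires dropping the closure condition.

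The constants in Theorem 2 are very large, and the exact values in Theorem 3(c) are proved only for large $n$. At practical sizes, the useful bound is the factor $1.32$ of Fact 3. Whether $\operatorname{cap}(2^n)=B_n$ for every $n$ remains open.

## References

[1] N. Alon, S. Das, R. Glebov and B. Sudakov. Comparable pairs in families of sets. arXiv:1411.4196.

[2] A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009.

[3] J. J. F. Fournier. Sharpness in Young's inequality for convolution. *Pacific Journal of Mathematics*, 1977.

[4] L. Gishboliner, B. Sudakov and I. Tomon. Small doubling, atomic structure and $\ell$-divisible set families. *Discrete Analysis*, 2022.

[5] C. S. Greenberg, N. Monath, A. Kobren, P. Flaherty, A. McGregor and A. McCallum. Compact representation of uncertainty in clustering. *NeurIPS*, 2018.

[6] B. Green, F. Manners and T. Tao. Sumsets and entropy revisited. arXiv:2306.13403.

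[7] J. Harding, C. Heunen, B. Lindenhovius and M. Navara. Boolean subalgebras of orthoalgebras. arXiv:1711.03748.

[8] K. A. Heller and Z. Ghahramani. Bayesian hierarchical clustering. *ICML*, 2005.

[9] P. Ivanisvili. Convolution estimates and the number of disjoint partitions. *Electronic Journal of Combinatorics*, 2017.

[10] D. Kane and T. Tao. A bound on partitioning clusters. *Electronic Journal of Combinatorics*, 2017.

[11] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[12] L. Moser and M. Wyman. An asymptotic formula for the Bell numbers. *Transactions of the Royal Society of Canada*, 1955.

[13] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[14] G.-C. Rota. The number of partitions of a set. *American Mathematical Monthly*, 1964.

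# Appendix

## A Proof of Fact 5

*Proof.* Translation preserves total variation distance, so $\tau(E+F)\le\tau(E)+\tau(F)$. Fix $E$. The weights $\min\{\mu(F),\mu(F+E)\}$ sum over $F$ to $1-\tau(E)$. Multiplying $\tau(E)\le\tau(F)+\tau(F+E)$ by these weights and summing gives

$$
\tau(E)\bigl(1-\tau(E)\bigr)\le2\,\mathbb E\,\tau(A)\le0.04.
$$

Hence $\tau$ takes no value in $[1/3,2/3]$. By subadditivity, $V=\{E:\tau(E)<1/3\}$ is a subspace. It contains $\mathcal D$, and the display gives $\tau\le0.06$ on $V$. Since $\tau>2/3$ outside $V$, Markov's inequality gives

$$
\Pr(A\notin V)\le0.03,\qquad\Pr(AA'\notin V)\le0.03.
$$

Let $\bar\mu$ be the average of $\mu^E$ over $E\in V$. Then $\|\mu-\bar\mu\|\le0.06$. Also, $\bar\mu$ is constant on $V$ and gives it mass $\mu(V)$, so $\|\bar\mu-u_V\|=1-\mu(V)\le0.03$. Thus $\|\mu-u_V\|\le0.09$.

It follows that the product of two independent uniform members of $V$ lies outside $V$ with probability at most $0.03+2(0.09)<1/4$. Multiplication defines a bilinear map $V\times V\to2^{\mathcal D}/V$. A nonzero bilinear map over $\mathbb F_2$ is nonzero on at least a quarter of all pairs: at least half of the first arguments give a nonzero linear map, and each such map is nonzero on at least half of the second arguments. Our map is therefore zero, and $V$ is a subalgebra. $\square$

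## B Proof of Fact 6

*Proof.* Set $t=10^5c$, $d=4t$ and $r=2^d$.

**Step 1: Encoding the colors.** Choose $\phi_0:[q]\to\mathbb F_2^d$ whose fiber sizes $\ell_1,\dots,\ell_r$ differ by at most one. All fibers are nonempty, since $q\ge r$. The sizes have variance at most $1/4$, so $\sum_i\ell_i^2\le q^2/r+r/4$. By Jensen's inequality and $q\ge r\sqrt n$,

$$
H(\phi_0)\ge-\log\sum_i(\ell_i/q)^2\ge d-\log\Bigl(1+\frac{r^2}{4q^2}\Bigr)\ge d-\frac1n.
$$

Let $\pi$ be a uniform permutation of the set $\mathbb F_2^d$, independent of $X$, and put $Y=\pi\circ\phi_0\circ X$. The law of $Y$ is invariant under all permutations of $\mathbb F_2^d$. By Fact 2,

$$
H(Y)\ge H(Y\mid\pi)\ge(d-1/n)(n-c)\ge d(n-c)-1.
$$

Let $A_i$ be the set of elements at which the $i$th coordinate of $Y$ is 1. Each $A_i$ is a union of color classes of $X$, and hence a vertex. The sequence $(A_1,\dots,A_d)$ is exchangeable and carries the same information as $Y$.

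**Step 2: Conditioning.** Put $\delta_i=n-H(A_i\mid A_1,\dots,A_{i-1})$. These numbers are nonnegative because $|\mathcal T|\le2^n$, and nondecreasing by exchangeability. Their sum is at most $4tc+1$. Considering the last $2t$ of them gives $\delta_{2t+1}\le3c$. The $t$ differences $\delta_{j+3}-\delta_{j+1}$, for $j=0,2,\dots,2t-2$, therefore sum to at most $3c$. Fix such a $j$ with

$$
\delta_{j+3}-\delta_{j+1}\le3\cdot10^{-5}.
$$

Let $W=(A_1,\dots,A_j)$. Let $\lambda_w$ be the law of $(A_{j+1},A_{j+2},A_{j+3})$ given $W=w$. Its three marginals equal a common distribution $\mu_w$ on $\mathcal T$. We have

$$
\mathbb E\,D_{\mathrm{KL}}\bigl(\lambda_W\,\big\|\,\mu_W^{\otimes3}\bigr)=\delta_{j+2}+\delta_{j+3}-2\delta_{j+1}\le6\cdot10^{-5},
$$

$$
\mathbb E\bigl[n-H(\mu_W)\bigr]=\delta_{j+1}\le3c.
$$

Both random quantities are nonnegative. By Markov's inequality, there is a value $w$ of positive probability at which each is at most three times its stated bound. Write $\lambda=\lambda_w$ and $\mu=\mu_w$. Using Pinsker's inequality, we obtain

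$$
\|\lambda-\mu^{\otimes3}\|\le0.01,\qquad H(\mu)\ge n-9c. \tag{4}
$$

**Step 3: Rounding.** Consider the three maps on $z\in\mathbb F_2^d$ that add $1$, $z_{j+2}$, or $z_{j+2}z_{j+3}$ to the coordinate $z_{j+1}$. Each is a permutation that leaves all other coordinates unchanged. Hence $\lambda$ is invariant under

$$
(E,A,A')\mapsto(E+F,A,A')\qquad\text{for each of }F=\mathcal D,\ F=A,\ F=AA'.
$$

The first invariance gives $\tau(\mathcal D)=0$. By (4) and the triangle inequality, each of the other two maps moves $\mu^{\otimes3}$ by at most $0.02$ in total variation. These two distances are exactly $\mathbb E\,\tau(A)$ and $\mathbb E\,\tau(AA')$ for independent $A,A'\sim\mu$.

Fact 5 now gives a subalgebra $V$. Since $\mu(\mathcal T)=1$, we have $u_V(\mathcal T)\ge0.91$, so $V\subseteq\mathcal T$ by Fact 1(b). If $V$ has rank $k$, then conditioning on membership in $V$ gives

$$
n-9c\le H(\mu)\le1+\mu(V)\,k+(1-\mu(V))\,n.
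$$

Thus $n-k\le(9c+1)/0.97\le11c$.

**Step 4: Recovering the color classes.** We know that $\Pr(A_{j+1}\notin V\mid W=w)\le0.03$. Fix a value $\pi_0$ for which the same bound holds given both $W=w$ and $\pi=\pi_0$, and work under this conditioning. Put $\phi=\pi_0\circ\phi_0$.

Divide the colors into *cells* according to the first $j$ coordinates of $\phi$, and let $S=\{a:\phi(a)_{j+1}=1\}$. Each cell has at least eight colors. The fiber sizes of $\phi$ are within a factor of two of one another, so $S$ occupies between $1/3$ and $2/3$ of each cell.

Let $G$ be the group of color permutations that preserve every cell. Applying one of them to $X$ does not change $W$, so the conditional law of $X$ is $G$-invariant. Consequently $X^{-1}(gS)$ has the same conditional law as $X^{-1}(S)=A_{j+1}$ for every $g\in G$. By averaging, some coloring $x$ in the support satisfies

$$
\Pr_g\bigl(x^{-1}(gS)\notin V\bigr)\le0.03
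$$

for uniform $g\in G$.

Let $a\ne b$ be colors in one cell, and let $\theta$ be the fraction of that cell in $S$. The set $gS$ contains exactly one of $a,b$ with probability at least $2\theta(1-\theta)\ge4/9$. The permutation $g'=(a\ b)g$ is also uniform in $G$. Since $4/9>0.06$, there is a $g$ such that $gS+g'S=\{a,b\}$ and both $x^{-1}(gS)$ and $x^{-1}(g'S)$ lie in $V$. Adding these two sets gives $x^{-1}(\{a,b\})\in V$.

Finally, for any color $a$, choose two other colors $b\ne b'$ in its cell. Then

$$
x^{-1}(a)=x^{-1}(\{a,b\})\cap x^{-1}(\{a,b'\})\in V.\qquad\square
$$

## C Proof of Fact 7

*Proof.* Let $\mathcal V$ be the collection being counted. Every atom of a member of $\mathcal V$ is a minimal nonempty vertex of $\mathcal T$. Otherwise, closure would split that atom into two vertices and give a larger full subtrellis.

Choose $V_1,\dots,V_s\in\mathcal V$ greedily, for as long as possible, so that each has at least half of its vertices outside the earlier ones. Each adds at least $2^{n-L-1}$ vertices, so $s\le2^{L+1}$. Every $V\in\mathcal V$ has more than half of its vertices in their union. Hence, with $K=2L+2$, it satisfies $|V\cap V_i|\ge2^{n-K}$ for some $i$. Fix $i$, and consider only the $V$ that satisfy this inequality.

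Call a set $a$ *new* if it is an atom of one of these $V$ and $a\notin V_i$. By minimality, a new set contains no atom of $V_i$.

Let $a$ be a new atom of $V$, and put $U=V\cap V_i$. Since $a+U\subseteq V\subseteq\mathcal T$, the coset $a+V_i$ contains at least $2^{n-K}$ vertices. The new sets therefore lie in at most $2^K$ cosets of $V_i$.

The set $a$ lies inside an atom of $U$. The ranks of $U$ and $V_i$ differ by at most $K$, so $a$ meets at most $K+1$ atoms of $V_i$. If $a'$ is a new set in the same coset, then $a+a'$ is a union of atoms of $V_i$. Each of those atoms meets $a$, since otherwise it would lie inside $a'$. Thus each coset contains at most $2^{K+1}$ new sets, and there are at most $2^{2K+1}$ in all.

Finally, $V$ is determined by its new atoms. Its other atoms are minimal nonempty vertices lying in $V_i$, so they are exactly the atoms of $V_i$ that are disjoint from its new atoms. It follows that $|\mathcal V|\le2^{L+1}\cdot2^{2^{2K+1}}$. $\square$

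## D Proof of Fact 8

*Proof.* Suppose that $|\mathcal T|<2^{n+1}$ and that $V_1,V_2,V_3$ are distinct full subtrellises of rank $n$. Put

$$
U=V_1\cap V_2\cap V_3,\qquad\alpha_{ij}=2^{-n}|V_i\cap V_j|,\qquad\beta=2^{-n}|U|.
$$

These ratios are powers of two and are at most $1/2$. The dimension inequality inside $V_1$ gives $\beta\ge\alpha_{12}\alpha_{13}$. By inclusion–exclusion,

$$
2>3-\alpha_{12}-\alpha_{13}-\alpha_{23}+\beta\ge2+(1-\alpha_{12})(1-\alpha_{13})-\alpha_{23}\ge\tfrac94-\alpha_{23}.
$$

So $\alpha_{23}=1/2$, and by symmetry every $\alpha_{ij}=1/2$. The first inequality then forces $\beta=1/4$, and $|V_1\cup V_2\cup V_3|=\frac74 2^n$.

For each pair $i<j$, choose $e_{ij}\in(V_i\cap V_j)\setminus U$. Let $W$ be the span of $U$ and these three sets. Each $V_i$ is spanned by its intersections with the other two, which are distinct hyperplanes of $V_i$. Thus $W$ contains all three subtrellises, and its dimension is $n+1$.

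Any two members of $U\cup\{e_{12},e_{13},e_{23}\}$ lie in a common $V_i$, so their product lies in $W$. By bilinearity, $W$ is a subalgebra. At least $7/8$ of its members are vertices, so Fact 1(b) gives $W\subseteq\mathcal T$. This contradicts $|\mathcal T|<2^{n+1}$. $\square$
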